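# The Regret of Pure Differential Privacy against k Observers in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with $N$ arms, rewards in $[0,1]$, a unique best arm and a known horizon $T$. We require pure differential privacy against an attacker who sees the arms pulled in any $k$ rounds, possibly including the victim's round. The case $k=T$ is global differential privacy, which is known to cost $\Omega(\frac N\epsilon\log T)$ regret. We show that this logarithm counts observers and not rounds. For $\epsilon\le1$ we give an $(\epsilon,0)$-private policy with regret $O(\sum_i\frac{\log T}{\Delta_i}+\frac N\epsilon\log\frac{kN}{\epsilon})$, where the $\Delta_i$ are the reward gaps. The privacy term is independent of $T$, and the bound is minimax optimal in order for constant gaps when $(N/\epsilon)^2\le k\le T$. We then determine the optimal regret of consistent policies up to $o(\log T)$, on every fixed instance whose best mean is below one. This holds even when each $k$ has its own budget $\epsilon_k$, provided the budgets are bounded away from zero. The answer is the value of a linear program. For Bernoulli rewards it is $\sum_i\sum_{k\le T}\Delta_i/(k\,d_{\epsilon_k}(\mu_i,\mu_1))$, where $d_\epsilon$ is the divergence of Azize et al. (2025). Our upper bounds use a sampler in which rare decoy pulls remove the $\delta$ that truncated noise would otherwise incur.

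**Keywords:** Multi-armed bandits, differential privacy, bounded collusion, asymptotic optimality

## 1. Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly pulls one of $N$ arms and receives a random reward. Its *regret* after $T$ rounds is the expected reward lost by not always pulling the best arm. In advertising and recommendation, each round is a user and the reward is that user's response. Later recommendations depend on this response, so an attacker who controls some accounts may learn about it.

Global differential privacy prevents this even if the attacker sees all $T$ recommendations. Its pure version costs $\Omega(\frac N\epsilon\log T)$ regret (Shariff and Sheffet, 2018), which is the dominant term for small $\epsilon$. Wang and Zhu (2024) asked whether the cost of privacy can be independent of $T$. They considered two attackers, one who sees a single selection and one who sees all of them. For both they obtained a positive answer with $(\epsilon,\delta)$-privacy and $\delta>0$. At $\delta=0$ their bounds return to $\frac N\epsilon\log T$.

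An actual attacker is usually between these two. It may control many accounts, but not a number that keeps pace with all the traffic. This raises the question of how the price of privacy depends on how much the attacker sees. We call a policy *$\epsilon$-private against $k$ observers* if the arms of any $k$ rounds are jointly $(\epsilon,0)$-differentially private. The attacker may know everyone else's data and may see which arm the victim received.

Our first result is a horizon-independent price with $\delta=0$. For $\epsilon\le1$, the policy Decoy-Elim is $\epsilon$-private against $k$ observers and has regret

$$O\Big(\sum_{i\ge2}\frac{\log T}{\Delta_i}+\frac N\epsilon\log\frac{kN}\epsilon\Big)$$

(Theorem 11). It also remains $1$-private against all $T$ observers. For constant gaps and $(N/\epsilon)^2\le k\le T$, no policy has a smaller order of worst-case regret (Theorem 8).

Our main result gives the exact leading term. Give every coalition size its own budget, $\epsilon_1\le\dots\le\epsilon_T\le\infty$, with $\epsilon_1$ bounded away from zero. Theorems 4 and 12 determine the optimal regret of consistent policies up to $o(\log T)$. They apply to every fixed instance with rewards in $[0,1]$ and a unique best arm of mean below one. For Bernoulli rewards the optimal regret is

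$$\sum_{i\ge2}\ \sum_{k=1}^T\frac{\Delta_i}{k\,d_{\epsilon_k}(\mu_i,\mu_1)}+o(\log T),\qquad d_\epsilon(p,\mu)=\min_{p\le z\le\mu}\{\epsilon(z-p)+\mathrm{kl}(z,\mu)\}.$$

If the only requirement is $\epsilon$-privacy against $k$ observers, this becomes

$$\sum_{i\ge2}\Delta_i\Big(\frac{\log k}{d_\epsilon(\mu_i,\mu_1)}+\frac{\log(T/k)}{\mathrm{kl}(\mu_i,\mu_1)}\Big)+o(\log T).\tag{1}$$

The endpoints $k=1$ and $k=T$ are the constants of Lai and Robbins (1985) and of Azize et al. (2025). For general rewards, the theorems show that privacy against $T^{o(1)}$ observers leaves the non-private constant unchanged. They also give the exact constant under global privacy, which to our knowledge had been attained only for Bernoulli rewards.

The main obstacle is that the attacker knows whether the victim was explored, so sampling users at random does not by itself amplify privacy. Truncating the noise would avoid the $\log T/\epsilon$ term, but it violates pure privacy at the edge of the support. We cover the edge with a rarely used second mode, which has wider noise and makes many decoy pulls. The decoys make this mode private, and $k$ observers cannot rule out that it is in use.

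## 2. Related Work

Private stochastic bandits were studied by Mishra and Thakurta (2015) and Tossou and Dimitrakakis (2016). Basu et al. (2019) and Azize and Basu (2024) compare the definitions. Under pure global privacy, the lower bound of Shariff and Sheffet (2018) is matched in order by Sajed and Sheffet (2019) and Azize and Basu (2022). Azize et al. (2025) introduce $d_\epsilon$, prove the corresponding lower bound, and match it for Bernoulli rewards up to a factor arbitrarily close to one. For constant budgets our lower bound is essentially theirs.

Wang and Zhu (2024) obtain horizon-independent privacy terms for $\delta>0$ from a truncated Laplace perturbation (see also Geng et al., 2020). We use this perturbation, and our lower bound uses their viewpoint of randomly revising rewards.

Luu (2026) shows that pure *joint* differential privacy permits the non-private constant. His learner spreads exploration among pulls of an incumbent arm, as ours does. Joint privacy hides the victim's own arm, and his argument depends on this. It implies privacy against one observer but not against two (his Proposition 2). Outside bandits, protection against a single recipient appears in marginal differential privacy (Kannan et al., 2015) and private prediction (Dwork and Feldman, 2018).

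We use several known tools: amplification by subsampling (Balle et al., 2018), the lower bound template of Garivier et al. (2019), recommendation of a random past arm (Bubeck et al., 2009), and the scheme of estimating, verifying and falling back (Lattimore and Szepesvári, 2017). Removing $\delta$ by mixing in a covering distribution is also known (e.g., Lin et al., 2025). A data-independent cover, however, gives a wrong answer with about its mixing probability. Our cover is itself accurate, so its weight does not have to be of order $1/T$.

## 3. Model Setting

### 3.1 Multi-armed Bandit Problems

An instance $I=(D_1,\dots,D_N)$ consists of $N\ge2$ laws on $[0,1]$ with a unique largest mean. In the analysis we order the means as $\mu_1>\mu_2\ge\dots\ge\mu_N$ and put $\Delta_i=\mu_1-\mu_i$. The instance is *regular* if $\mu_1<1$.

The horizon $T\ge3$ is known. Given the history $\mathcal F_{t-1}$ of arms and rewards, the policy draws $i(t)\sim\pi(\cdot|\mathcal F_{t-1})$ and receives an independent reward from $D_{i(t)}$. If $N_i(T)$ counts the pulls of arm $i$, the regret is $Reg(T)=\sum_i\Delta_i\mathbb E[N_i(T)]$. A family of policies, one for each $T$, is *consistent* if $Reg(T)=o(T^\alpha)$ for every $\alpha>0$ on every regular instance.

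### 3.2 Differential Privacy against k Observers

For privacy, the data is an arbitrary table $x\in[0,1]^{T\times N}$, and the reward in round $t$ is $x_{t,i(t)}$. Two tables are *neighbors* if they differ in one row.

**Definition 1** *A policy is $\epsilon$-private against $k$ observers if, for all neighbors $x,x'$, all $S\subseteq[T]$ with $|S|\le k$, and all $a\in[N]^S$,*

$$\Pr\nolimits_x[(i(t))_{t\in S}=a]\le e^\epsilon\Pr\nolimits_{x'}[(i(t))_{t\in S}=a].$$

*It meets the budgets $\epsilon_1\le\dots\le\epsilon_T$ if it is $\epsilon_k$-private against $k$ observers for every $k$. An infinite budget imposes no constraint.*

The definition also covers an attacker who chooses rows and observed rounds adaptively. Once its coins are fixed, each possible view determines $S$, $a$ and the two tables, and the view has the probability displayed above.

Definition 1 differs from the per-step definition used by Wang and Zhu (2024), which conditions on all earlier arms. Consider a policy that plays independent randomized responses of the first reward and then plays their majority in round $T$. It is per-step private, although $i(T)$ alone nearly reveals that reward.

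In asymptotic statements the budgets may depend on $T$. We only assume $\epsilon_1\ge\epsilon_0$ for a constant $\epsilon_0\in(0,1]$.

### 3.3 The Complexity of an Instance

For laws $P,Q$ on $[0,1]$ and $\lambda\in(0,\infty]$, with the convention $0\cdot\infty=0$, let

$$d_\lambda(P,Q)=\inf_G\{\lambda\,\mathrm{TV}(P,G)+\mathrm{KL}(G,Q)\}.$$

In particular $d_\infty=\mathrm{KL}$.

**Lemma 2**

(a) *$d_\lambda(P,Q)$ is nondecreasing in $\lambda$ and at most $\min\{\lambda\mathrm{TV}(P,Q),\mathrm{KL}(P,Q)\}$. Also $d_\lambda(P,Q)\le d_\lambda(P',Q)+\lambda\mathrm{TV}(P,P')$.*

(b) *$d_\lambda(PR,QR)\le d_\lambda(P,Q)$ for every Markov kernel $R$.*

(c) *If $Q'\ge(1-\alpha)Q$, then $d_\lambda(P,Q')\le d_\lambda(P,Q)-\log(1-\alpha)$.*

(d) *If $\mathrm{mean}(Q)-\mathrm{mean}(P)\ge g>0$ and $\lambda\ge\epsilon_0$, then $d_\lambda(P,Q)\ge\epsilon_0g^2/2$.*

**Proof** Part (a) follows by taking $G=Q$ or $G=P$, and from the triangle inequality. Part (b) holds for TV and KL, and (c) holds for KL. In (d), $\mathrm{TV}(P,Q)\ge g$. So either $\mathrm{TV}(P,G)\ge g/2$, or $\mathrm{KL}(G,Q)\ge g^2/2$ by Pinsker's inequality. ■

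For $\mathrm{mean}(P)<\mu<1$, let $n_T(P,\mu)$ be the infimum of $\sum_{k=1}^Tq_k$ over all $q\ge0$ such that

$$\sum_{k=1}^mq_k\,d_{\epsilon_k}(P,Q)\ge\log m\qquad\text{for all }m\in[T]\text{ and all }Q\text{ with }\mathrm{mean}(Q)\ge\mu.\tag{2}$$

The complexity of a regular instance is

$$C_T(I)=\sum_{i\ge2}\Delta_i\,n_T(D_i,\mu_1).$$

**Proposition 3** *Let $K_\lambda=\inf\{d_\lambda(P,Q):\mathrm{mean}(Q)\ge\mu\}$. Then*

$$\frac{\log T}{K_{\epsilon_T}}\le n_T(P,\mu)\le\sum_{k=2}^T\frac{\log\frac k{k-1}}{K_{\epsilon_k}}=O(\log T).$$

*If $P=\mathrm{Ber}(p)$, the upper bound is an equality and $K_\lambda=d_\lambda(p,\mu)$.*

**Proof** Lemma 2(d) bounds $K_{\epsilon_k}$ away from zero. It is finite, because $Q$ may be a mixture of $P$ and the point mass at $1$. The constraint $m=T$ gives the lower bound. The choice $q_1=0$, $q_k=\log\frac k{k-1}/K_{\epsilon_k}$ is feasible and gives the upper bound.

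Let $P=\mathrm{Ber}(p)$. Consider the kernel that replaces $r$ by a $\mathrm{Ber}(r)$ draw and then, with a suitable probability, by a fresh draw from $P$. It fixes $P$ and sends a given $Q$ of mean at least $\mu$ to $\mathrm{Ber}(\mu)$. By Lemma 2(b), $\mathrm{Ber}(\mu)$ attains $K_\lambda$ for all $\lambda$ at once, and $K_\lambda=d_\lambda(p,\mu)$. Write $w_k=K_{\epsilon_k}$ and $1/w_{T+1}=0$. Every feasible $q$ satisfies

$$\sum_kq_k=\sum_m\Big(\frac1{w_m}-\frac1{w_{m+1}}\Big)\sum_{k\le m}q_kw_k\ge\sum_m\Big(\frac1{w_m}-\frac1{w_{m+1}}\Big)\log m=\sum_{k\ge2}\frac{\log\frac k{k-1}}{w_k}.\qquad■$$

This gives the two Bernoulli formulas in the introduction. For general $P$ and constant budgets $\epsilon$, it gives $n_T=\log T/K_\epsilon$. If only the first $T^{o(1)}$ budgets are finite, it gives $n_T=\log T/K_\infty+o(\log T)$, the non-private value of Burnetas and Katehakis (1996).

## 4. Regret Lower Bound

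**Theorem 4** *Every consistent family of policies that meets budgets $\epsilon_0\le\epsilon_1\le\dots\le\epsilon_T$ satisfies, on every regular instance $I$,*

$$Reg(T)\ge C_T(I)-o(\log T).$$

The proof rests on the next lemma. It says that a reward collected in round $s$ is subject to the budget $\epsilon_{s+1}$, however late it is used.

**Lemma 5** *Let a policy meet the budgets. Let $I,I'$ differ only in arm $i$, whose laws are $P$ and $Q$, and put $p_s=\Pr_I[i(s)=i]$. Then the KL divergence between the laws of $i(t)$ under $I$ and $I'$ is at most $\sum_{s<t}p_sd_{\epsilon_{s+1}}(P,Q)$. Consequently, if $\Lambda\ge\max\{1,\mathbb E_I[N_i(T)],\mathbb E_{I'}[T-N_i(T)]\}$, then*

$$\sum_{k=2}^mp_{k-1}\,d_{\epsilon_k}(P,Q)\ge\log\frac m{3\Lambda}\qquad\text{for all }m\in[T].\tag{3}$$

**Proof** We begin with a single reward. Let $U_r,V_r$ be laws on $[N]$ indexed by $r\in[0,1]$. If $\lambda<\infty$, assume $V_r\le e^\lambda V_{r'}$ for all $r,r'$. We claim that

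$$\mathrm{KL}\Big(\int U_r\,dP,\int V_r\,dQ\Big)\le\int\mathrm{KL}(U_r,V_r)\,dP+d_\lambda(P,Q).\tag{4}$$

Fix $G$, with $G=P$ if $\lambda=\infty$, and fix a maximal coupling of $r\sim P$ and $r'\sim G$. Consider two laws of a triple $(r',r,a)$. In the first, $(r',r)$ follows the coupling and $a\sim U_r$. In the second, $r'\sim Q$, $r$ has the same conditional law given $r'$, and $a\sim V_{r'}$. Their divergence is

$$\mathrm{KL}(G,Q)+\mathbb E\,\mathrm{KL}(U_r,V_{r'})\le\mathrm{KL}(G,Q)+\mathbb E\,\mathrm{KL}(U_r,V_r)+\lambda\Pr[r\ne r'].$$

Keeping only $a$ and taking the infimum over $G$ proves (4).

Now fix $t$. For a history $F$ of length less than $t$, let $U_F$ and $V_F$ be the laws of $i(t)$ when the game continues from $F$ in $I$ and in $I'$. Put $\Phi_s=\mathbb E_I\mathrm{KL}(U_{\mathcal F_s},V_{\mathcal F_s})$. Then $\Phi_{t-1}=0$, and we must bound $\Phi_0$.

Let $s<t$. Let $F$ be a history of length $s-1$ whose arms have positive probability given its rewards, which holds almost surely. By convexity,

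$$\mathrm{KL}(U_F,V_F)\le\sum_j\pi(j|F)\,\mathrm{KL}\Big(\int U_{F,j,r}\,dD_j(r),\int V_{F,j,r}\,dD'_j(r)\Big).$$

For $j\ne i$ we have $D_j=D'_j$, and convexity bounds the divergence by $\int\mathrm{KL}(U_{F,j,r},V_{F,j,r})\,dD_j$.

For $j=i$ with $\pi(i|F)>0$, build a table as follows. Each row before $s$ is constant and equal to the corresponding reward of $F$. Row $s$ is constant and equal to $r$. The later rows are drawn from $I'$. Let the observers be $S=\{1,\dots,s,t\}$. They see the arms of $F$, then $i$, then $a$, with probability $\kappa V_{F,i,r}(a)$, where $\kappa>0$ does not depend on $r$. Definition 1, averaged over the later rows, gives $V_{F,i,r}\le e^{\epsilon_{s+1}}V_{F,i,r'}$ whenever $\epsilon_{s+1}$ is finite. So (4) applies, and

$$\Phi_{s-1}\le\Phi_s+p_s\,d_{\epsilon_{s+1}}(P,Q).$$

Summing over $s$ proves the first claim.

For (3) we may assume $m>3\Lambda$. Let $u$ and $v$ be the averages over $t\le m$ of $\Pr_I[i(t)=i]$ and $\Pr_{I'}[i(t)=i]$. Then $u\le\Lambda/m$ and $1-v\le\Lambda/m$. By the first claim and convexity, the left side of (3) is at least

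$$\mathrm{kl}(u,v)\ge\Big(1-\frac\Lambda m\Big)\log\frac m\Lambda-\log2\ge\log\frac m\Lambda-\frac1e-\log2\ge\log\frac m{3\Lambda}.\qquad■$$

Consistency is not uniform over instances, so we reduce to finitely many alternatives. For an integer $J$, a *grid law* is a law on $\{0,1/J,\dots,1\}$. Let $P^J$ be the law of $\lceil Jr\rceil/J$ for $r\sim P$. The next lemma is proved in Appendix A.

**Lemma 6** *Let $\mathrm{mean}(P)<\mu<1$. For every large enough $J$ there is a finite set $\mathcal Q$ of laws with means in $(\mu,1)$ and with the following property. For every grid law $Q$ of mean at least $\mu-4/J$, some $\tilde Q\in\mathcal Q$ satisfies*

$$d_\lambda(P,\tilde Q)\le d_{\min\{\lambda,J\}}(P^J,Q)+3/\sqrt J\qquad\text{for all }\lambda\in(0,\infty].$$

**Proof of Theorem 4** Fix $i\ge2$ and a large $J$. Take $\mathcal Q$ from Lemma 6 with $P=D_i$ and $\mu=\mu_1$. Replacing $D_i$ by a member of $\mathcal Q$ gives a regular instance whose best arm is $i$. Since $\mathcal Q$ is finite, consistency gives a single $\Lambda=T^{o(1)}$ for which (3) holds for all its members.

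Let $c=\epsilon_0\Delta_i^2/2$ and $\alpha=3/(c\sqrt J)$. Given any $Q$ of mean at least $\mu_1$, apply Lemma 6 to $Q^J$. By Lemma 2, for all $\lambda\ge\epsilon_0$,

$$d_\lambda(D_i,\tilde Q)\le d_\lambda(D_i,Q)+3/\sqrt J\le(1+\alpha)\,d_\lambda(D_i,Q).$$

Hence $q_1=\log(3\Lambda)/c$ and $q_k=(1+\alpha)p_{k-1}$ for $k\ge2$ satisfy (2). Therefore

$$n_T(D_i,\mu_1)\le(1+\alpha)\,\mathbb E_I[N_i(T)]+o(\log T).$$

Since $n_T=O(\log T)$ and $\alpha$ can be made arbitrarily small, the theorem follows. ■

**Remark 7** *For a Bernoulli instance, consistency on Bernoulli instances is enough. By Lemma 2(c) and the proof of Proposition 3, $\mathcal Q$ can be one Bernoulli law with mean slightly above $\mu_1$.*

We also need a bound that is uniform in $N$ and $\epsilon$.

**Theorem 8** *Let $0<\epsilon\le1$, $T\ge(N/\epsilon)^2$ and $2\le k\le T$. Let a policy be $\epsilon$-private against $k$ observers. Let $R$ be its largest regret over Bernoulli instances with all gaps at least $1/4$. Then $R\ge\frac1{96}\max\{N\log T,N/\epsilon\}$. If $k\ge(N/\epsilon)^2$, then also $R\ge\frac N{96\epsilon}\log k$.*

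**Proof** Let $I$ have means $(\frac12,\frac14,\dots,\frac14)$, and let $I_i$ raise arm $i\ge2$ to $\frac34$. The first round alone gives $R\ge1/8$, so we may take $\Lambda=8R$ in (3). All the divergences there are at most $1$, and those with index at most $k$ are at most $\epsilon$. Summing over $i$ gives

$$R\ge\frac N{8\gamma}\log\frac m{24R}\qquad\text{for }(m,\gamma)=(T,1)\text{ and }(m,\gamma)=(k,\epsilon).$$

Suppose $m\ge(N/\gamma)^2$. If $24R\le m^{3/4}$, this gives $R\ge\frac N{32\gamma}\log m$. Otherwise $R\ge\frac N{24\gamma}m^{1/4}\ge\frac N{96\gamma}\log m$.

It remains to prove the bound $N/(96\epsilon)$. Fix $t$, and move from $I$ to $I_i$ by redrawing the entries $x_{s,i}$ in the order $s=t-1,\dots,1$. The change at $s$ matters only when $i(s)=i$, and this event still has probability $\Pr_I[i(s)=i]$. By privacy for $S=\{s,t\}$, the change raises $\Pr[i(t)=i]$ by at most $(e^\epsilon-1)\Pr_I[i(s)=i]$. Summing over $s$ and averaging over $t$ gives $1-8R/T\le2\epsilon\,\mathbb E_I[N_i(T)]$. So either $R>T/16\ge N/(16\epsilon)$, or $R\ge(N-1)/(16\epsilon)$. ■

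## 5. A Sufficient Condition for Privacy against k Observers

### 5.1 Policies Built from Calls

A *call* occupies a window of consecutive rounds, whose length is fixed by its parameters. It pulls arms using fresh hidden coins and may release a vector $Y$. We say that it is $\epsilon$-private against $k$ observers if changing one row changes the joint density of $Y$ and the arms of any $k$ or fewer rounds by a factor of at most $e^\epsilon$.

**Lemma 9** *Suppose a policy is a sequence of calls, each chosen as a function of earlier releases and independent coins. If every call is $\epsilon$-private against $k$ observers, so is the policy.*

**Proof** Pad the table with zero rows so that the last call can finish, and fix the coins used to choose calls. The joint density of all releases and observed arms is a product with one factor per call. The values of the releases determine the windows, which are disjoint. So only one factor involves the changed row. Integrating out the releases gives the claim. ■

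Let $h:[0,1]\to\mathbb R^\nu$ satisfy $\|h(r)-h(r')\|_1\le1$ for all $r,r'$. Let $Z_\lambda\in\mathbb R^\nu$ have independent Laplace coordinates of scale $1/\lambda$. The call **Plain-Sum**$(i,n,h;\lambda)$ pulls arm $i$ for $n$ rounds and releases the sum of $h$ over the rewards, plus $Z_\lambda$. It is $\lambda$-private against any number of observers (Dwork et al., 2006).

### 5.2 Decoy-Sum

The next call samples arm $i$ at a few random rounds and pulls a *filler* arm $b$ in the others.

**Algorithm 1** Decoy-Sum$(i,b,n,h;\epsilon,k,\lambda,\omega)$, with $\epsilon,\omega\in(0,1]$ and $0<\lambda<\infty$

1. Set $M=\lceil2e^\lambda/\epsilon\rceil$, $\rho=\omega/M$ and $B=\frac2\epsilon\big(\nu\log(4\nu)+\log\frac{20}{\rho\epsilon}\big)$.
2. Use a window of $n$ blocks of $2kM$ rounds each. In block $j$, mark a uniformly random *real* round $\sigma_j$.
3. With probability $1-\rho$, use the *ordinary mode*: draw $\zeta$ from the density $g_0(u)\propto e^{-\epsilon\|u\|_1}$ on $[-B,B]^\nu$.
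4. Otherwise use the *decoy mode*: draw $\zeta$ from the uniform density $g_1$ on $[-B-1,B+1]^\nu$, and mark $M-1$ further uniformly random rounds in every block.
5. Pull $i$ in the marked rounds and $b$ in all others.
6. Release $Y=\sum_{j=1}^nh(x_{\sigma_j,i})+\zeta+Z_\lambda$.

The expected number of marked rounds is at most $(1+\omega)n$. In both modes $\zeta$ is bounded, so the tail of the noise is governed by $\lambda$, which may be much larger than $\epsilon$.

**Lemma 10** *Decoy-Sum is $\epsilon$-private against $k$ observers, and $\lambda$-private against any number of observers.*

**Proof** Given the mode, the marked and real rounds, and $\zeta$, the release is a Laplace mechanism. This proves the second claim.

For the first claim, we start by showing that for $\|v\|_1\le1$ and all $u$,

$$g_0(u-v)\le e^\epsilon g_0(u)+\frac{\rho\epsilon}4\,g_1(u).\tag{5}$$

If $u$ is in the smaller cube, the first term suffices. If $u$ is outside the larger cube, the left side is zero. In the remaining case $\|u-v\|_1\ge B-1$. Since $g_0(0)\le\epsilon^\nu$,

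$$\log\frac{g_0(u-v)}{g_1(u)}\le\nu\log(2\epsilon B+2)+1-\epsilon B\le\nu\log(4\nu)+\frac32-\frac{\epsilon B}2\le\log\frac{\rho\epsilon}4.$$

The middle step uses $\log z\le\log(4\nu)+z/(4\nu)$. This proves (5).

Let $f_0,f_1$ be the convolutions of $g_0,g_1$ with the density of $Z_\lambda$. They also satisfy (5), and $f_1(u-v)\le e^\lambda f_1(u)$.

Fix $S$ with $|S|\le k$, and neighbors $x,x'$ that differ in a row $\tau$ of the window. The observed arms are a function of the set $O$ of marked rounds in $S$. Let $p^0_x(o,y)$ and $p^1_x(o,y)$ be the joint densities of $(O,Y)$ in the ordinary mode and in the decoy mode.

*The decoy mode is private.* Condition on all marked rounds, and on the real rounds outside the block of $\tau$. The remaining real round is uniform over $M$ marked rounds, so the density of $Y$ is an average of $M$ shifts of $f_1$. Passing from $x'$ to $x$ changes at most one term. The new term is at most $e^\lambda$ times each old term. Hence

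$$p^1_x\le(1+e^\lambda/M)\,p^1_{x'}\le(1+\epsilon/2)\,p^1_{x'}.\tag{6}$$

*The decoy mode covers the ordinary mode.* Let $\sigma$ be the set of real rounds, and let $X'_\sigma=\sum_jh(x'_{\sigma_j,i})$. By (5),

$$p^0_x(o,y)\le e^\epsilon p^0_{x'}(o,y)+\frac{\rho\epsilon}4\,\mathbb E_\sigma\big[\mathbb I[\sigma\cap S=o]\,f_1(y-X'_\sigma)\big].$$

Given $\sigma$, the decoys miss $S$ with probability at least $1-k\frac{M-1}{2kM-1}\ge\frac12$. In that case $O=\sigma\cap S$. So the last expectation is at most $2p^1_{x'}(o,y)$, and

$$p^0_x\le e^\epsilon p^0_{x'}+\frac{\rho\epsilon}2\,p^1_{x'}.\tag{7}$$

Combining (6) and (7),

$$(1-\rho)p^0_x+\rho p^1_x\le e^\epsilon(1-\rho)p^0_{x'}+\rho(1+\epsilon)p^1_{x'}\le e^\epsilon\big[(1-\rho)p^0_{x'}+\rho p^1_{x'}\big].\qquad■$$

## 6. An Algorithm with a Horizon-Independent Privacy Term

We use a variant of the elimination routine of Sajed and Sheffet (2019), which we call Elim$(\epsilon,H)$. It runs for at most $H\ge2$ rounds, and all arms start active. In phase $\ell=1,2,\dots$, put $\Delta(\ell)=2^{-\ell}$ and

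$$n(\ell)=\Big\lceil\frac{32\log H}{\Delta(\ell)^2}+\frac{16\log H}{\epsilon\Delta(\ell)}\Big\rceil.$$

For each active arm $i$, run Plain-Sum$(i,n(\ell),\mathrm{id};\epsilon)$ and set $\theta_i=Y/n(\ell)$. Then remove the arms with $\theta_i<\max_j\theta_j-\Delta(\ell)$, where $j$ ranges over active arms.

The noise dominates $n(\ell)$ only in the phases with $\Delta(\ell)\ge\epsilon$. We run these phases with Decoy-Sum, after finding a cheap filler arm.

**Algorithm 2** Decoy-Elim$(\epsilon,k,T)$

1. Let $M,B$ be as in Algorithm 1 with $\nu=\lambda=\omega=1$. Set
$$n'(\ell)=\Big\lceil\frac{32\log T}{\Delta(\ell)^2}+\frac{8(B+1)}{\Delta(\ell)}\Big\rceil,\qquad T_0=2+2kMN\sum_{\ell:\Delta(\ell)\ge\epsilon}n'(\ell).$$
2. Run Elim$(\epsilon,H)$ for $H=\min\{T,T_0\}$ rounds. Let $b$ be the arm pulled in a uniformly random one of these rounds.
3. In the remaining rounds, run a fresh Elim$(\epsilon,T)$ with one change. In phases with $\Delta(\ell)\ge\epsilon$, obtain $\theta_i=Y/n'(\ell)$ from Decoy-Sum$(i,b,n'(\ell),\mathrm{id};\epsilon,k,1,1)$.

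**Theorem 11** *Let $0<\epsilon\le1$ and $1\le k\le T$. Decoy-Elim is $\epsilon$-private against $k$ observers and $1$-private against $T$ observers. For a universal constant $C$, its regret on every instance satisfies*

$$Reg(T)\le C\Big(\sum_{i\ge2}\frac{\log T}{\Delta_i}+\frac N\epsilon\log\frac{kN}\epsilon\Big).$$

**Proof** The arm $b$ is a function of releases and an independent coin. So privacy follows from Lemmas 9 and 10.

Call an estimate in phase $\ell$ *accurate* if its error is at most $\Delta(\ell)/2$. In Elim$(\epsilon,H)$, the sampling error exceeds $\Delta(\ell)/4$ with probability at most $2H^{-4}$, by Hoeffding's inequality. The error due to noise does so with probability at most $H^{-4}$. There are at most $H$ calls, so inaccurate estimates add $O(1)$ to the regret.

While all estimates are accurate, arm $1$ stays active, and every arm active in phase $\ell$ has $\Delta_i\le4\Delta(\ell)$. Summing a geometric series for each arm bounds the regret of Elim$(\epsilon,H)$ by

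$$O\Big(\sum_{i\ge2}\frac{\log H}{\Delta_i}+\frac{N\log H}\epsilon\Big).\tag{8}$$

Let $R_0$ be the regret of step 2. If step 3 takes place, then $\mathbb E[\Delta_b]=R_0/T_0$. There are at most $T_0$ filler rounds, so they cost at most $R_0$.

Now consider a Decoy-Sum call. Given the past, its real rewards are independent draws from $D_i$. The sampling error exceeds $\Delta(\ell)/4$ with probability at most $2T^{-4}$. We always have $|\zeta|/n'(\ell)\le\Delta(\ell)/8$, and $|Z_1|/n'(\ell)>\Delta(\ell)/8$ with probability at most $T^{-4}$. So the elimination argument applies to step 3 as well.

Given the past, such a call has at most $2n'(\ell)$ marked rounds in expectation. In the phases with $\Delta(\ell)<\epsilon$ we have $n(\ell)=O(\log T/\Delta(\ell)^2)$. Therefore

$$Reg(T)\le2R_0+O\Big(\sum_{i\ge2}\frac{\log T}{\Delta_i}+NB\Big).$$

Here $B=O(\frac1\epsilon\log\frac2\epsilon)$ and $T_0=O(kN\epsilon^{-4}\log T)$. Since $\log\log T\le\log\frac1\epsilon+\epsilon\log T$,

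$$\frac{N\log T_0}\epsilon=O\Big(\frac N\epsilon\log\frac{kN}\epsilon+N\log T\Big).$$

Bounding $R_0$ by (8) and using $N\le2\sum_{i\ge2}1/\Delta_i$ completes the proof. ■

Theorem 8 shows that this bound has the optimal worst-case order for gaps of at least $1/4$ when $(N/\epsilon)^2\le k\le T$. For $2\le k<(N/\epsilon)^2\le T$, it is optimal on the same instances up to a factor $O(\log(N/\epsilon))$.

## 7. An Algorithm that Attains the Lower Bound

To attain $C_T(I)$, we guess the best arm and verify the guess in $J$ stages. A wrong guess reaches stage $j$ with probability at most $T^{-j/J}$. That stage can therefore afford about $T^{j/J}$ filler rounds, which is enough to hide decoys from $T^{j/J}$ observers.

For $T\ge16$, put

$$L=\log T,\qquad J=\lceil\log L\rceil,\qquad\eta=L^{-1/8},\qquad m_0=\lceil\sqrt L\rceil.$$

For $0\le j<J$, put $k_j=\lfloor T^{j/J}\rfloor$ and $\lambda_j=\min\{\epsilon_{k_j},J\}$. Let $h(r)=\frac12e_{\lceil Jr\rceil}$, where $e_0,\dots,e_J$ is the standard basis of $\mathbb R^{J+1}$. For a call on arm $i$ with $n$ samples, $2Y/n$ is then a noisy histogram that estimates $D_i^J$.

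**Algorithm 3** Decoy-Verify

To *abort* means to run a fresh Elim$(\epsilon_0,T)$ in all remaining rounds.

1. For each arm $i$, run Plain-Sum$(i,m_0,h;\epsilon_0)$, and let $\hat P_i$ be a grid law nearest to $2Y/m_0$ in $\ell_1$. Let $b$ maximize $\mathrm{mean}(\hat P_i)$, and put $y=\mathrm{mean}(\hat P_b)-3/J$. Abort if $\mathrm{mean}(\hat P_i)>y-1/J$ for some $i\ne b$.
2. Run Plain-Sum$(b,\lceil L^2\rceil,\mathrm{id};\epsilon_0)$. Abort if $Y/\lceil L^2\rceil<y+1/J$.
3. For each $i\ne b$, choose integers $n_{i0},\dots,n_{i,J-1}\ge m_0$ with the least sum such that
$$\sum_{j=0}^mn_{ij}\,d_{\lambda_j}(\hat P_i,Q)\ge\frac{(m+2)L}J\tag{9}$$
for all $0\le m<J$ and all grid laws $Q$ of mean at least $y$.
4. In stage $j=0,\dots,J-1$, run Decoy-Sum$(i,b,n_{ij},h;\epsilon_0,k_j,\lambda_j,1/J)$ for each $i\ne b$. Abort as soon as a call has $\|2Y/n_{ij}-\hat P_i\|_1>\eta$.
5. Pull $b$ until round $T$.

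**Theorem 12** *Decoy-Verify meets any given budgets $\epsilon_0\le\epsilon_1\le\dots\le\epsilon_T$. On every regular instance $I$, its regret satisfies*

$$Reg(T)\le C_T(I)+o(\log T).$$

We prove the privacy part here and the regret part in Appendix B.

**Proof (privacy part)** Fix $k$. Every Plain-Sum call is $\epsilon_0$-private, and step 5 uses no data. Apply Lemma 10 to a call in stage $j$. If $k\le k_j$, it is $\epsilon_0$-private against $k$ observers. If $k>k_j$, it is $\lambda_j$-private, and $\lambda_j\le\epsilon_{k_j}\le\epsilon_k$. Lemma 9 now gives the claim. ■

Decoy-Verify is consistent, since $C_T(I)=O(\log T)$. Together with Theorem 4, this shows that the optimal regret is $C_T(I)+o(\log T)$.

**Remark 13** *Fix $\epsilon$ and a regular Bernoulli instance with $d_\epsilon(\mu_i,\mu_1)<\mathrm{kl}(\mu_i,\mu_1)$ for some $i$. By (1), a consistent family that is $\epsilon$-private against $k(T)$ observers can attain the Lai–Robbins constant on this instance if and only if $k(T)=T^{o(1)}$.*

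## 8. Conclusions

For a known horizon and budgets bounded away from zero, we determined the leading term of the optimal regret on every regular instance, with a separate pure privacy budget for every number of observers. We also showed that for a fixed number of observers, the privacy term can be independent of the horizon with $\delta=0$.

The results have three limits. Decoy-Verify is designed for the asymptotic statement, and its lower-order terms are large. The finite-time bounds for small $k$ differ by a factor $\log(N/\epsilon)$. Finally, an attacker who learns aggregate pull counts is covered only by the global budget $\epsilon_T$, because such counts depend on all rounds.

## Appendix A. Proof of Lemma 6

Put $a=1/\sqrt J$. Let $R$ be the kernel that sends a grid point to the law $P$ conditioned on rounding up to that point. If this event has probability zero, $R$ leaves the point fixed. Then $P^JR=P$, and $R$ lowers means by at most $a^2$.

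Given $Q$, round the masses of $(1-a^2)Q$ up to multiples of $1/(J(J+1))$. The total stays at most one, and we put the remaining mass at the point $1$. This gives a grid law $Q^\circ\ge(1-a^2)Q$ from a finite set. With $\delta_1$ the point mass at $1$, define

$$\tilde Q=(1-a-a^2)\,Q^\circ R+a\,\delta_1+a^2P.$$

Let $\mathcal Q$ be the finite set of laws obtained in this way.

We have $\tilde Q\ge(1-a-2a^2)QR+a\delta_1$ and $\mathrm{mean}(QR)\ge\mu-5a^2$. So, for large $J$,

$$\mathrm{mean}(\tilde Q)\ge\mu+a(1-\mu)-7a^2>\mu.$$

The component $a^2P$ keeps this mean below one. By Lemma 2(c) and (b), for large $J$ and all $\lambda$,

$$d_\lambda(P,\tilde Q)\le d_\lambda(P,QR)+2a\le d_\lambda(P^J,Q)+2a.\tag{10}$$

This settles the case $\lambda\le J$.

For $\lambda>J$, let $f=\log\max\{dP/d\tilde Q,\,1/J\}$. Since $\tilde Q\ge P/J$, we may take $|f|\le\log J$ everywhere. Also $\mathbb E_{\tilde Q}e^f\le1+1/J$. We use the Donsker–Varadhan inequality $\mathbb E_Gf\le\mathrm{KL}(G,\tilde Q)+\log\mathbb E_{\tilde Q}e^f$. For every $G$ it gives

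$$\mathrm{KL}(P,\tilde Q)\le\mathbb E_Pf\le2\log J\cdot\mathrm{TV}(P,G)+\mathbb E_Gf\le J\,\mathrm{TV}(P,G)+\mathrm{KL}(G,\tilde Q)+\frac1J.$$

Hence $d_\lambda(P,\tilde Q)\le d_J(P,\tilde Q)+a$. Applying (10) with $\lambda=J$ finishes the proof. ■

## Appendix B. Proof of Theorem 12 (Regret Part)

Throughout, $T$ is large. Constants may depend on the instance and on $\epsilon_0$, but not on the other budgets or on the outcome of step 1.

**Sizes.** If step 1 does not abort, Lemma 2(d) shows that each divergence in (9) is at least $\epsilon_0/(2J^2)$. So (9) is feasible, and $\sum_jn_{ij}=O(LJ^2)$. Every Decoy-Sum call has $M=O(L)$ and $B=O(J^2)$. Thus $\|\zeta\|_1=O(J^3)=o(n\eta)$ whenever $n\ge m_0$.

**The good event.** Apply Hoeffding's inequality and the Laplace tail bound to each coordinate. Since $n\eta^2\ge L^{1/4}$, every histogram call on arm $i$ satisfies, given the past,

$$\Pr\big[\|2Y/n-D_i^J\|_1>\eta/4\big]\le\exp(-L^{1/5}).\tag{11}$$

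In the same way, the estimate in step 2 is within $1/(2J)$ of $\mu_b$ with probability at least $1-1/T$.

Let $\mathcal E$ be the event that all histograms in step 1 have error at most $\eta/4$. On $\mathcal E$ we have $\|\hat P_i-D_i^J\|_1\le\eta/2$ for all $i$. It follows that $b=1$, that step 1 does not abort, and that

$$\mu_1-\frac4J\le y\le\mu_1-\frac3{2J}.$$

So step 2 aborts with probability at most $1/T$ on $\mathcal E$. By (11) and a union bound over at most $N(J+1)$ calls, the total probability of aborting is $o(1)$. By (8), the regret after aborting contributes $o(L)$. Step 1 costs at most $Nm_0=o(L)$.

**The probability of passing a test.** Consider a call in step 4 with $n$ samples and parameter $\lambda\le J$, on an arm whose rounded law is $Q$. Let $G$ be the empirical law of its rounded real rewards. Then $2Y=nG+2\zeta+2Z_\lambda$, so passing the test requires

$$\|Z_\lambda\|_1\ge n\,\mathrm{TV}(\hat P_i,G)-n\eta.$$

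The variable $\lambda\|Z_\lambda\|_1$ is a sum of $J+1$ independent standard exponentials. It exceeds $u\ge0$ with probability at most $(1+u)^Je^{-u}$. There are at most $(n+1)^J$ possible values of $G$, and each has probability at most $e^{-n\mathrm{KL}(G,Q)}$ (Cover and Thomas, 2006, Section 11.1). Hence, given the past, the test is passed with probability at most

$$(1+Jn)^{2J}\exp\big(Jn\eta-n\,d_\lambda(\hat P_i,Q)\big).$$

Over all stages of one arm, the factors $(1+Jn)^{2J}e^{Jn\eta}$ multiply to $\exp(O(J^3L^{7/8}))\le e^{L/J}$. If $\mu_i\ge y$, then $Q=D_i^J$ has mean at least $y$, and (9) gives

$$\Pr[\text{arm }i\text{ passes stages }0,\dots,m\mid\text{step 1}]\le T^{-(m+1)/J}.\tag{12}$$

**The regret outside $\mathcal E$.** Given any outcome of step 1, we claim that steps 2 to 5 have expected regret $L^{O(1)}$. Step 2 has $\lceil L^2\rceil$ rounds. For the later steps there are three cases.

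- If $b=1$, only marked rounds cost regret. Their expected number is $O(LJ^2)$.
- If $b\ne1$ and $\mu_b\le y$, step 2 is passed with probability at most $1/T$.
- If $b\ne1$ and $\mu_b>y$, then $\mu_1>y$, and (12) applies to arm $1$. Stage $j$ is reached with probability at most $T^{-j/J}$ and lasts at most $T^{j/J}L^{O(1)}$ rounds. Step 5 is reached with probability at most $1/T$.

This proves the claim. Since $\Pr[\neg\mathcal E]\le N\exp(-L^{1/5})$, these steps contribute $o(1)$ outside $\mathcal E$.

**The regret on $\mathcal E$.** Here $b=1$, so steps 2 to 5 have conditional expected regret at most $(1+1/J)\sum_{i\ge2}\Delta_i\sum_jn_{ij}$. It remains to show that

$$\sum_jn_{ij}\le n_T(D_i,\mu_1)+o(L).\tag{13}$$

Take $q$ satisfying (2) with $\sum_kq_k\le n_T(D_i,\mu_1)+1$. Put $\bar q_0=q_1$, and $\bar q_j=\sum_{k_{j-1}<k\le k_j}q_k$ for $1\le j<J$.

Let $Q$ be a grid law of mean at least $y$. By Lemma 2(d), $d_{\lambda_j}(\hat P_i,Q)\ge c:=\epsilon_0\Delta_i^2/8$. Let $\tilde Q$ be given by Lemma 6 with $P=D_i$ and $\mu=\mu_1$. By Lemma 2(a),

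$$d_{\epsilon_{k_j}}(D_i,\tilde Q)\le d_{\lambda_j}(\hat P_i,Q)+J\eta+\frac3{\sqrt J}\le(1+\alpha)\,d_{\lambda_j}(\hat P_i,Q),$$

where $\alpha=(J\eta+3/\sqrt J)/c\to0$. Since the budgets are nondecreasing, (2) gives

$$(1+\alpha)\sum_{j\le m}\bar q_j\,d_{\lambda_j}(\hat P_i,Q)\ge\sum_{k\le k_m}q_k\,d_{\epsilon_k}(D_i,\tilde Q)\ge\log k_m\ge\frac{mL}J-1.$$

Take the integers $\lceil(1+\alpha)\bar q_j\rceil+m_0$, and add $\lceil(2L/J+1)/c\rceil$ to the one with $j=0$. They satisfy (9). Their sum is at most

$$(1+\alpha)\big(n_T(D_i,\mu_1)+1\big)+O(J\sqrt L+L/J)=n_T(D_i,\mu_1)+o(L).$$

This proves (13). Adding all contributions gives $Reg(T)\le C_T(I)+o(\log T)$. ■

## References

A. Azize and D. Basu. When privacy meets partial information: A refined analysis of differentially private bandits. In *NeurIPS*, 2022.

A. Azize and D. Basu. Concentrated differential privacy for bandits. In *IEEE SaTML*, 2024.

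A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, and D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613, 2025.

B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In *NeurIPS*, 2018.

D. Basu, C. Dimitrakakis, and A. Tossou. Differential privacy for multi-armed bandits: What is it and what is its cost? arXiv:1905.12298, 2019.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in multi-armed bandits problems. In *ALT*, 2009.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17(2):122–142, 1996.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

C. Dwork and V. Feldman. Privacy-preserving prediction. In *COLT*, 2018.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

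A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399, 2019.

Q. Geng, W. Ding, R. Guo, and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In *AISTATS*, 2020.

S. Kannan, J. Morgenstern, R. Rogers, and A. Roth. Private Pareto optimal exchange. In *ACM EC*, 2015.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*, 2017.

Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. Preprint, 2025.

C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592, 2026.

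N. Mishra and A. Thakurta. (Nearly) optimal differentially private stochastic multi-arm bandits. In *UAI*, 2015.

T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on optimal private stopping rule. In *ICML*, 2019.

R. Shariff and O. Sheffet. Differentially private contextual linear bandits. In *NeurIPS*, 2018.

A. Tossou and C. Dimitrakakis. Algorithms for differentially private multi-armed bandits. In *AAAI*, 2016.

S. Wang and J. Zhu. Optimal learning policies for differential privacy in multi-armed bandits. *Journal of Machine Learning Research*, 25:1–52, 2024.
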